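# Analytic mixing processes generated by RNN in both time directions are generated by linear RNN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Salaün, Petetin and Desbouvries compared the laws produced by Recurrent Neural Networks (RNN) and Hidden Markov Models (HMM) in the linear Gaussian case. We study what nonlinear recurrences add. We consider stationary processes with values in a connected open subset of $\mathbb R^d$, whose conditional densities given a growing two-sided context have positive analytic limits, and whose two-sided tail σ-field is trivial. Suppose that such a process is generated by an RNN of dimension $n$, and its time reversal by an RNN of dimension $m$. We prove that both are then generated exactly by linear RNN with a nonlinear readout. Their recurrence multiplies matrices of size at most $d(n+1)(m+1)+1$, each depending on a sliding window of observations. In particular, a reversible HMM satisfying these assumptions is generated either by a linear RNN or by no RNN at all. Under an additional forgetting assumption, we obtain a closed form for the likelihood near a generic periodic sequence. Finally, we show that a generic contracting tanh network with Gaussian output has no linear equivalent, and that no finite-dimensional RNN generates its time reversal.**

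***Index Terms*—Recurrent neural networks, Hidden Markov Models, time reversal, finite-dimensional filters**

## I. INTRODUCTION

A generative model of a time series specifies the densities $p(x_{1:t})$, from which predictions are obtained by conditioning. Two standard constructions rely on latent variables:

- An RNN computes its state from the observations, and so privileges one direction of time.
- An HMM draws its state from a Markov chain. Read backward, it is again an HMM.

Salaün, Petetin and Desbouvries [14] asked which laws each construction can produce. They answered the question for scalar linear Gaussian models, and later for vector latent variables [5]. As they point out, this leaves aside the nonlinear activations to which the power of RNN is usually attributed.

The laws in their comparison share a further feature: being scalar, stationary and Gaussian, they are invariant under time reversal. We show that a much weaker form of this feature already forces linearity, with no Gaussian assumption. Our results concern continuous observations, under the analyticity and mixing assumptions (A1) and (A2) of Section II-D.

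- **Linearization (Theorem 1).** If a process and its reversal are both generated by finite-dimensional RNN, then both are generated by linear RNN, with an explicit bound on their size. Here the recurrence is linear in the state, its coefficients depend on recent observations, and the readout is unrestricted. The original networks need not be invertible, minimal or contracting.
- **Closed form (Theorem 2).** Under a further forgetting assumption, the likelihood of such a process near a generic periodic sequence is $e^{R_0}R_1^{\kappa_1}\cdots R_q^{\kappa_q}$, where the $R_j$ are rational functions of a matrix product.
- **Separation (Theorem 3).** For contracting tanh networks with Gaussian output and explicitly generic weights, neither a linear RNN for the process nor any RNN for its reversal exists.

The closest earlier work concerns finite-dimensional filters. In discrete time, Sawitzki [15] and Ferrante and Runggaldier [8] related their existence to exponential families, and Runggaldier and Spizzichino [13] gave constructions. In continuous time, Brockett [4] and others studied them through the estimation Lie algebra. That idea reappears in Theorem 2, where the finite dimension of the algebra is a conclusion rather than a hypothesis.

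Linear recurrences with input-dependent coefficients are now common in sequence modeling [9], and Zhao et al. [16] constructed exact linear filters for certain finite HMM. Ellison et al. [6] showed that the *number* of predictive states can be finite in one direction and infinite in the other. To our knowledge, no earlier result derives a linear recurrence from the mere existence of two nonlinear ones.

## II. GENERATIVE MODELS

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is a stationary process with values in a connected open set $\mathcal X\subset\mathbb R^d$. Its densities $p(x_{1:k})$ are positive and $C^1$. Its reversal is $(X_{-t})$, and $S$ denotes the shift.

### A. RNN

An RNN of dimension $n$ consists of measurable updates

$$h_t=f_t(h_{t-1},x_t)\in\mathbb R^n$$

and of probability kernels $q_t(\cdot\mid h)$, called the readout. We require only that, for every $h_0$ and $t$, the map $x_{1:t}\mapsto h_t$ be $C^1$ on a dense open set. This covers tanh, ReLU, LSTM and GRU cells of any depth. The RNN *generates* $X$ in either of two cases:

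- *Cold start:* $h_0$ is constant, and $X_{t+1}$ has law $q_t(\cdot\mid h_t)$ given $X_{1:t}$. This is the convention of [14].
- *Warm start:* $h_0$ is a function of $X_{\le0}$, and $X_{t+1}$ has law $q_t(\cdot\mid h_t)$ given $X_{\le t}$.

Our main example, with $d=1$, is the tanh network

$$h_t=\tanh(Wh_{t-1}+u\,x_t+c),\qquad X_{t+1}\mid X_{\le t}\sim\mathcal N(v\cdot h_t,\beta), \tag{1}$$

where $\beta>0$ and $\|W\|<1$ in the Euclidean operator norm. Its state is a Feller chain on a compact set, so a stationary version exists. By contraction, the state is a function of the past. The network therefore generates this version from a warm start.

### B. Linear RNN

Let $A$ be a real-analytic function from $\mathcal X^{r+1}$ to square matrices. For $k>r$, put

$$T_k(x_{1:k})=\big(x_{1:r},\ \ A(x_{k-r:k})\cdots A(x_{1:r+1}),\ \ x_{k-r+1:k}\big). \tag{2}$$

For $k\le r$, put $T_k=x_{1:k}$. A *linear RNN* is an RNN whose state at time $k$ is $(h_0,T_k)$. At each step it slides a window and multiplies by one matrix.

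The readout can recover from this state any recursion that is affine in its own state and whose coefficients depend analytically on the window. The linear cells of [14] are of this kind.

### C. HMM

A stationary HMM consists of a stationary Markov chain $(H_t)$ on a standard Borel space. Given the chain, the observations are independent with densities $g(x_t\mid H_t)>0$. We call the HMM *regular* if:

- the chain is aperiodic and Harris recurrent;
- every point of $\mathcal X$ has a complex neighborhood to which the functions $g(\cdot\mid h)$ extend holomorphically, with a bound independent of $h$.

The second condition holds for $X_t=s(H_t)+\xi_t$, with $s$ measurable and with nondegenerate Gaussian, Student or logistic noise. We call the HMM *reversible* if its hidden chain is. In that case $X$ has the same law as its reversal.

### D. Scope of the study

We make two assumptions on the law of $X$.

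**(A1)** For almost every sequence $\omega$ and every finite interval $I$, let $x$ agree with $\omega$ outside $I$. As $N\to\infty$, the ratio $p(x_{-N:N})/p(\omega_{-N:N})$ converges locally uniformly in $x_I$ to a positive real-analytic function.

**(A2)** The σ-field $\bigcap_N\sigma(X_t:|t|>N)$ is trivial.

Two sequences belong to the same *class* if they differ at finitely many times. The sequences for which the limits in (A1) exist as stated form a Borel union of classes. On each of these classes, the logarithms of the limits define a function $G$, up to an additive constant. It is analytic in any finite set of coordinates. We call $\sigma_t=\nabla_{x_t}G$ the *score* at time $t$.

The *context* of an interval $I$ is the sequence $c$ of observations outside $I$. By martingale convergence, the conditional laws of $X_I$ given finite contexts converge weakly to its law given $c$. Hence (A1) identifies the conditional density as

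$$\gamma(x\mid c)\propto\exp G(x,c). \tag{3}$$

It follows that $\sigma_t=\sigma_0\circ S^t$ almost surely. It also follows that the law of $X$ is equivalent to the product of Lebesgue measure on $\mathcal X^I$ and the law of the context.

By (A2), $X$ is ergodic, and every Borel function that is constant on classes is almost surely constant. Absolute regularity (β-mixing) implies (A2); see [3].

**Proposition 1.** *Regular HMM and the stationary networks (1) satisfy (A1) and (A2).*

*Proof.* For a regular HMM, the density of $X_I$ given the other observations in $[-N,N]$ is the conditional expectation of $\prod_{t\in I}g(x_t\mid H_t)$. These functions of $x_I$ are holomorphic and locally uniformly bounded. Almost surely they converge at all rational points, hence locally uniformly by Vitali's theorem. The limit integrates the same positive product against the law of $H_I$ given the whole context, so it is positive. This proves (A1). A stationary aperiodic Harris chain is absolutely regular [3], and so are its conditionally independent observations.

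For (1), take $\omega$ of at most polynomial growth. The ratio in (A1) is a weighted average, over the state at time $-N-1$, of products of ratios of Gaussian densities. The factors before $I$ equal one. The logarithm of the factor at time $t$ after $I$ is $O((1+|\omega_t|)\lambda^t)$ for some $\lambda<1$. Each factor converges as $N\to\infty$, uniformly in the initial state. The same geometric bound holds for small complex perturbations of $x_I$, since the cell is still a contraction near the real domain. This proves (A1).

Now run two copies of (1) from arbitrary states, coupling their observations maximally at each step. While the observations agree, the states approach each other geometrically. A first disagreement after $j$ steps therefore has probability $O(\lambda^j)$, and the probability of no disagreement is bounded below by a positive constant. Restarting the argument after each disagreement shows that the time of the last one is tight, uniformly in the initial states. Hence $X$ is absolutely regular. ∎

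The study now proceeds in three steps. We first show that two RNN running in opposite directions force the scores to satisfy a linear recurrence. We then turn this recurrence into a generative model. Finally, we describe the resulting laws and locate HMM and tanh networks with respect to them.

## III. MODELING POWER OF RNN IN BOTH DIRECTIONS

### A. Structure of the score sequence

We shall use the following observation several times.

**(F)** Let $h$ be $C^1$ of constant rank $s$ on an open set, and let $\Phi$ be continuous. Suppose that $h(y)=h(y')$ implies $\Phi(y)=\Phi(y')$ for $y,y'$ outside a null set. Then $\Phi$ is locally constant on the fibers of $h$. If $\Phi$ is $C^1$, its rank is at most $s$.

To see this, straighten the fibers by the rank theorem, then apply Fubini's theorem and continuity.

Our first lemma is a rank condition of a kind familiar from nonlinear realization theory [11]. Differentials are always taken with respect to finitely many coordinates.

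**Lemma 1.** *Assume (A1), and let $X$ be generated by an RNN of dimension $n$. In almost every class, cut the time axis anywhere into a past $a$ and a future $b$. For any futures $b_0,\dots,b_{n+1}$, the map*

$$\Phi(a)=\big(G(a,b_i)-G(a,b_0)\big)_{1\le i\le n+1}$$

*has rank at most $n$ at every point.*

*Proof.* Consider a cold start. Define $\Phi_N$ in the same way as $\Phi$, with $\log p$ on $[-N,N]$ in place of $G$. By stationarity, we may start the network at time $-N$. The function $\Phi_N(a)$ depends only on the conditional law of the future given $a$. Outside a null set, it is therefore determined by the state at the cut.

On a dense open set, this state is $C^1$ with locally constant rank at most $n$. By (F) and continuity, $\Phi_N$ has rank at most $n$ everywhere.

Suppose that $\Phi$ has rank $n+1$ somewhere. Its restriction to a suitable $(n+1)$-dimensional slice is a local diffeomorphism. Since $\Phi_N\to\Phi$ locally uniformly, degree theory shows that the image of this slice under $\Phi_N$ has an interior point for large $N$. This contradicts Sard's theorem, which holds for $C^1$ maps between spaces of equal dimension.

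Now consider a warm start, with a cut at time $j$ inside a block $[1,k]$. The law of $X_{>j}$ given $X_{\le j}$ is a function of $h_j$. So the law of $X_{j+1:k}$ given all other observations is a function of $h_j$ and $X_{>k}$. By (3), for almost every context of $[1,k]$, the function $\Phi$ of $x_{1:j}$ is determined by $h_j$ outside a null set. We conclude by (F). Stationarity covers the other blocks and cuts, of which there are countably many. ∎

Each network compresses a block for one side of its context. The next lemma shows that together they compress it for both sides at once.

**Lemma 2.** *Assume (A1). Let $X$ and its reversal be generated by RNN of dimensions $n$ and $m$. In almost every class, for every finite interval $I$ and every $x\in\mathcal X^I$,*

$$\dim\operatorname{span}\{\nabla_xG(a,x,b):\ a,b\}\le(n+1)(m+1). \tag{4}$$

*Here $a$ and $b$ range over the left and right contexts in the class.*

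*Proof.* It suffices to let $a$ and $b$ vary on fixed finite intervals adjacent to $I$. Fix $b_0$, and consider the differentials

$$d_{a,x}\big[G(a,x,b)-G(a,x,b_0)\big]$$

as $b$ varies. Let $s$ be the largest dimension of their span over all points $(a,x)$. Lemma 1 gives $s\le n$. Choose $b_1,\dots,b_s$ whose differentials are independent on a nonempty open set $O$. By maximality, they span all the other differentials at each point of $O$.

Fix $(a^\circ,x)\in O$, and put

$$E=\operatorname{span}\{\nabla_xG(a,x,b_i):\ \text{all }a,\ 0\le i\le s\}.$$

For each $i$, Lemma 1 for the reversal shows that the vectors $\nabla_x[G(a,x,b_i)-G(a^\circ,x,b_i)]$ span a space of dimension at most $m$. Hence $\dim E\le(s+1)(m+1)$.

If $a$ is near $a^\circ$, then $(a,x)\in O$. The choice of the $b_i$ then gives $\nabla_xG(a,x,b)\in E$ for every $b$. By analyticity, this inclusion holds for all $a$.

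This proves (4) on a nonempty open set of $x$. The relevant minors are analytic in $x$, so (4) holds for all $x$. ∎

**Proposition 2.** *Under the assumptions of Lemma 2 and (A2), let $r=(n+1)(m+1)$. For each coordinate $i\le d$, there are analytic functions $\zeta^i_0,\dots,\zeta^i_r$ on $\mathcal X^{r+1}$, not all identically zero, such that*

$$\sum_{j=0}^r\zeta^i_j(x_{t:t+r})\,\frac{\partial p(x_{1:k})}{\partial x_{t+j,i}}=0\qquad\text{whenever }1\le t\le k-r. \tag{5}$$

*Proof.* Take $I=[0,r]$. For a class and a point $x\in\mathcal X^I$, let $E(x)\subset\mathbb R^{r+1}$ be the span of the vectors $(\sigma_{0,i},\dots,\sigma_{r,i})(x,c)$ over the contexts $c$ in the class. By Lemma 2, it is a proper subspace.

By continuity, it suffices to use contexts obtained by replacing finitely many observations by rational points. So $E(x)$ is a Borel function of the class. By (A2), almost all classes give the same $E(x)$ at every rational $x$.

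Fix one of these classes, and let $e\le r$ be the maximal dimension of $E(x)$. Choose $e$ contexts and $e$ coordinates whose minor is not identically zero, and add one further coordinate. The cofactors define an analytic vector $\zeta^i\not\equiv0$. It is orthogonal to $E(x)$ for all $x$, because all minors of order $e+1$ vanish.

Thus, for almost every context $c$, the vector field $\sum_j\zeta^i_j\,\partial_{x_{j,i}}$ annihilates $\gamma(\cdot\mid c)$ at rational points, hence everywhere. Write this identity against a test function of $x$, multiply by a bounded function of finitely many context observations, and average over $c$. This gives (5) in the sense of distributions, and therefore pointwise. ∎

### B. From the scores to a linear RNN

We now assume (A1), (A2) and (5), for some $r$. Passing to the limit in (5), in the sense of distributions, gives

$$\sum_{j=0}^r\zeta^i_j(x_{t:t+r})\,\sigma_{t+j,i}(x)=0\qquad(t\in\mathbb Z). \tag{6}$$

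Each score may depend on the whole sequence, but the coefficients in (6) depend only on a window.

For each $i$, let $j_0\le j_1$ be the first and last indices with $\zeta^i_j\not\equiv0$. We call $\zeta^i_{j_0}$ and $\zeta^i_{j_1}$ the *extreme coefficients*. If $j_0=j_1$, the scores of coordinate $i$ vanish identically. For the other coordinates, stack the vectors $(\sigma_{t+j_0,i},\dots,\sigma_{t+j_1-1,i})$ into a vector $\mu_t$, of dimension at most $dr$.

Wherever the extreme coefficients are nonzero, (6) reads

$$\mu_{t+1}=C(x_{t:t+r})\,\mu_t, \tag{7}$$

where $C$ is a direct sum of invertible companion matrices. Let $\Delta$ be the product over $i$ of the coefficients $\zeta^i_{j_1}$, and set

$$A=\operatorname{diag}(\Delta C,\ \Delta). \tag{8}$$

This matrix is analytic on all of $\mathcal X^{r+1}$. Outside a null set, a product of matrices $A$ determines the corresponding product of matrices $C$.

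Call a sequence $(w_t)_{t\in\mathbb Z}$ *negligible* if $N^{-1}\sum_{|t|\le N}\min(1,|w_t|)\to0$. The next lemma is close in spirit to Pastur's observation that a fixed energy is almost surely not an eigenvalue of a one-dimensional ergodic operator [12].

**Lemma 3.** *Let $(C_t)$ be a stationary ergodic sequence of invertible matrices. Almost surely, the only negligible solution of $w_{t+1}=C_tw_t$ is zero.*

*Proof.* The negligible solutions form a vector space. Their initial values form the fiber of a Borel set, so this space is measurable after completion of the probability space. Its dimension $e$ is shift invariant, hence almost surely constant.

Suppose that $e\ge1$. For a basis $w^1,\dots,w^e$, put

$$\lambda_t=\log\frac{|w^1_t\wedge\dots\wedge w^e_t|}{|w^1_0\wedge\dots\wedge w^e_0|}.$$

This does not depend on the basis. By negligibility, $\lambda_t<0$ on a set of times of density one in both directions. Dominated convergence gives

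$$\frac1N\sum_{t=1}^N\big[\mathbb P(\lambda_t<0)+\mathbb P(\lambda_{-t}<0)\big]\longrightarrow2.$$

But $\lambda_{-t}=-\lambda_t\circ S^{-t}$, so each bracket is at most one. ∎

**Proposition 3.** *Define $T_k$ by (2) and (8). Given $T_k(X_{1:k})$, the block $X_{1:k}$ is independent of its entire context.*

*Proof.* We may assume $k>r$.

*Step 1: finite changes have a negligible effect.* For each rational $\varepsilon>0$, choose a function $\phi_\varepsilon$ of finitely many observations such that $\mathbb E\min(1,|\mu_0-\phi_\varepsilon|)<\varepsilon$. Let $\mathcal N$ be a set of sequences, of probability one, on which:

- the ergodic theorem holds in both directions for all these errors;
- (7) holds at all times, with nonzero extreme coefficients;
- the conclusion of Lemma 3 holds for (7).

Let $\omega,\omega'\in\mathcal N$ belong to the same class. Then $\phi_\varepsilon(S^t\omega)=\phi_\varepsilon(S^t\omega')$ for large $|t|$. Since $\varepsilon$ is arbitrary, the sequence $\mu_t(\omega)-\mu_t(\omega')$ is negligible.

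*Step 2: equal states give equal scores outside the block.* Suppose that $\omega=(x,c)$ and $\omega'=(x',c)$ lie in $\mathcal N$, and that $T_k(x)=T_k(x')$. The first and last $r$ observations of the two blocks agree. So their matrices in (7) agree for $t\le0$ and for $t\ge k-r+1$. The products over the remaining times also agree.

Consider the solution $w$ of (7) along $\omega$ with $w_1=\mu_1(\omega)-\mu_1(\omega')$. It equals $\mu_t(\omega)-\mu_t(\omega')$ for all $t\le1$ and all $t\ge k-r+1$. It is therefore negligible, and so it is zero. In particular,

$$\sigma_t(x,c)=\sigma_t(x',c)\qquad\text{for all }t\notin[1,k]. \tag{9}$$

*Step 3: integration.* Almost every word $x$ satisfies $(x,c)\in\mathcal N$ for almost every $c$. Take two such words with $T_k(x)=T_k(x')$, and put

$$R(c)=G(x,c)-G(x',c).$$

By (9), all partial derivatives of $R$ vanish for almost every $c$. In any finite set of coordinates, $R$ is analytic, and the conditional law of those coordinates is equivalent to Lebesgue measure. Since $\mathcal X$ is connected, $R$ is constant on almost every class. By (A2), it is almost surely constant.

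Thus $\gamma(x\mid c)$ and $\gamma(x'\mid c)$ are proportional as functions of $c$. By Bayes' formula, $x$ and $x'$ induce the same conditional law on the context. This law is therefore a function of $T_k(x)$ on a set of full measure. By Lusin's theorem, the function can be taken to be Borel. ∎

We can now collect these results.

**Theorem 1.** *Under (A1) and (A2), the following are equivalent.*

*(a) The process $X$ and its reversal are each generated by an RNN, from a cold or a warm start.*

*(b) For some $r$, the densities satisfy (5) for each coordinate $i$, with analytic coefficients that are not all identically zero.*

*(c) For some $r$ and some analytic $A$, every block $X_{1:k}$ is independent of its context given the statistic (2).*

*In this case, $X$ and its reversal are both generated by linear RNN from a cold start. If the networks in (a) have dimensions $n$ and $m$, one can take $r=(n+1)(m+1)$ and matrices of size at most $dr+1$.*

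*Proof.* Propositions 2 and 3 give (a)⇒(b)⇒(c), with the stated bounds. Under (c), the law of $X_{k+1}$ given $X_{1:k}$ is a function of $T_k$. So a linear RNN generates $X$ from a cold start. The law of $X_0$ given $X_{1:k}$ is also a function of $T_k$. Reversing the windows and transposing the matrices gives a linear RNN for the reversal. ∎

## IV. CARTOGRAPHY OF THE NONLINEAR MODELS

### A. Form of the likelihood

Theorem 1 describes the recurrence but not the likelihood. We now show that the latter is also tightly constrained.

Assume (b). Choose a periodic sequence, of period $\ell\ge r+1$, on whose windows no extreme coefficient vanishes. Almost every word of length $\ell$ gives such a sequence. In this subsection, a *letter* is a block of $\ell$ observations, and coordinates are translated so that the repeated word is the letter $0$. We assume forgetting along this sequence.

**(A3)** For every $k$, the limit

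$$L(x_{1:k})=\lim_{M,N\to\infty}\frac{p(0^M,x_{1:k},0^N)}{p(0^{M+k+N})}$$

exists uniformly near $0$ and is analytic there. For words $a,b$ of any fixed lengths, the Taylor coefficients of $L(a,0^N,b)$ at $0$ converge to those of $L(a)L(b)$.

For a regular HMM, this holds when the transition density is bounded above and below by positive constants. Indeed, the normalized powers of the transfer operator of the letter $0$ then converge in norm to an operator of rank one.

**Theorem 2.** *Assume condition (b) of Theorem 1 and (A3). There exist an analytic function $M(y,z)$, defined near $(0,0)$ and with values in invertible complex matrices, rational functions $R_0,\dots,R_q$ of a matrix, and complex numbers $\kappa_1,\dots,\kappa_q$ such that, for every $k$ and all $x_{1:k}$ near $0$,*

$$L(x_{1:k})=e^{R_0(\Gamma)}\prod_{j=1}^qR_j(\Gamma)^{\kappa_j},\qquad \Gamma=M(x_0,x_1)\cdots M(x_k,x_{k+1})\,M(0,0)^{-k-1}. \tag{10}$$

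*Here $x_0=x_{k+1}=0$. The $R_j$ are regular at the identity, with $R_0(I)=0$ and $R_j(I)=1$ for $j\ge1$. None of these data depends on $k$.*

*Proof.* Operator identities below are identities between formal power series in the letters.

*Step 1: transfer operators.* Adding zeros at either end of a word does not change $L$. Let $\mathcal D$ be the complex span of the functions $a\mapsto\partial_b^\alpha L(a,b)|_{b=0}$, regarded as germs at $0$ on words $a$ of all lengths. Define

$$(K_x\phi)(a)=\phi(a,x),\qquad Q=K_0,\qquad\Omega(a)=L(a),\qquad\Omega^*\phi=\phi(\varnothing).$$

The Taylor coefficients of $K_x$ are endomorphisms of $\mathcal D$, and

$$Q\Omega=\Omega,\qquad\Omega^*Q=\Omega^*,\qquad L(x_{1:k})=\Omega^*K_{x_1}\cdots K_{x_k}\Omega.$$

Padding with zeros shows two things. The images of the coefficients of $K_yK_z$ span $\mathcal D$, and $K_yK_z\phi=0$ implies $\phi=0$.

Relation (5) passes to $L$. Since the extreme coefficients do not vanish, it lets us move any derivative step by step to the right or to the left. As $\ell>r$, we obtain the following property.

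**(P)** In a product of at least three operators $K$, a first derivative with respect to an interior letter is a linear combination of the first derivatives with respect to the last letter. The coefficients are analytic functions of the letters. The same holds with the first letter in place of the last.

Apply (P) repeatedly to the Taylor expansion in $z$ at $z=0$. This gives formal operator series $N$ and $N'$ with

$$K_yK_zK_w=K_yQ\,N(y,z,w)=N'(y,z,w)\,QK_w. \tag{11}$$

*Step 2: the invertible part.* Taking $y=0$ in (11) gives $Q\mathcal D=Q^2\mathcal D$. Taking $w=0$ gives $\ker Q^2=\ker Q$. Hence $\mathcal D=\mathcal C\oplus\ker Q$, where $\mathcal C=Q\mathcal D$, and $Q$ is invertible on $\mathcal C$.

Let $e$ be the projection onto $\mathcal C$ along $\ker Q$, so that $eQ=Qe=Q$. The series

$$J(y)=eK_ye,\qquad J(y,z)=eK_yK_ze$$

are invertible on $\mathcal C$. Put $Z(y)=(1-K_yeJ(y)^{-1}e)K_y$. Then $Z(y)e=0$, so (11) gives $Z(y)K_zK_w=Z(y)QN=0$. It follows that $Z(y)=0$, that is,

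$$K_y=K_ye\,J(y)^{-1}\,eK_y.$$

Substitute this identity for each interior letter of $(0,x_1,\dots,x_k,0)$. With $F(y,z)=J(y,z)J(z)^{-1}$, we get

$$L(x_{1:k})=\Omega^*F(x_0,x_1)\cdots F(x_k,x_{k+1})\,\Omega. \tag{12}$$

*Step 3: a finite-dimensional Lie algebra.* On $\mathcal C$, let $\Theta(Y)=QYQ^{-1}$. Let $\mathfrak g$ be the span of the finitely many operators $Q^{-1}\partial_jJ(0)$.

Apply (P) to the word $(0,z,w)$ at $z=w=0$. It shows that $Q\,\partial_iJ(0)\,Q$ is a combination of the $Q^2\partial_jJ(0)$. Thus $\mathfrak g\subset\Theta\mathfrak g$, and equality follows by dimension.

Next apply (P) to $(0,y,z,0,w)$ at $w=0$. For each coordinate $i$ of $(y,z)$, it gives

$$\theta_i:=J(y,z)^{-1}\partial_iJ(y,z)=\sum_jc_{ij}(y,z)\,Q\,\partial_jJ(0)\,Q^{-2},$$

with analytic coefficients. So the $\theta_i$ are analytic functions with values in $\Theta^2\mathfrak g=\mathfrak g$. Their values at $0$ span $\mathfrak g$, because $J(0,z)=QJ(z)$. The identity

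$$\partial_i\theta_j-\partial_j\theta_i+[\theta_i,\theta_j]=0$$

now shows that $\mathfrak g$ is a Lie algebra.

The same identity allows us to integrate the $\theta_i$ in the local Lie group of $\mathfrak g$. This gives $J(y,z)=Q^2e^{Y(y,z)}$, with $Y$ analytic, $\mathfrak g$-valued and zero at the origin. Since $J(z)=J(z,0)Q^{-1}$, the Baker–Campbell–Hausdorff formula yields

$$F(y,z)=e^{V(y,z)}Q, \tag{13}$$

where $V$ has the same three properties.

*Step 4: a triangular decomposition.* Write $\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$, where the summands collect the generalized eigenspaces of $\Theta$ with eigenvalues of modulus $<1$, $=1$ and $>1$.

The $\mathfrak g$-module generated by $\Omega$ is a union of finite-dimensional $Q$-invariant spaces. On each of them, (A3) gives $Q^N\phi\to(\Omega^*\phi)\Omega$. Hence the module is the sum of $\mathbb C\Omega$ and of generalized eigenspaces with eigenvalues of modulus $<1$, on which $\Omega^*$ vanishes.

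An element of $\mathfrak g$ with generalized eigenvalue $\tau$ multiplies generalized eigenvalues of $Q$ by $\tau$. On this module we therefore have

$$\mathfrak g_+\Omega=0,\qquad\Omega^*\mathfrak g_-=0,\qquad Y\Omega=\chi(Y)\Omega\quad(Y\in\mathfrak g_0),$$

for a character $\chi$ of $\mathfrak g_0$. In the local group, factor

$$\prod_{t=0}^ke^{\Theta^tV(x_t,x_{t+1})}=e^{Y_-}e^{Y_0}e^{Y_+},\qquad Y_\pm\in\mathfrak g_\pm,\quad Y_0\in\mathfrak g_0. \tag{14}$$

By (12) and (13), $L(x_{1:k})=e^{\chi(Y_0)}$.

*Step 5: matrices.* Let $\delta$ be the derivation of $\mathfrak g$ that acts by $\log|\tau|$ on the generalized $\tau$-eigenspace of $\Theta$. The Zariski closure of the group generated by $\Theta$ is abelian and has finitely many components. So $\Theta^s=\exp\delta'$ for some $s\ge1$ and some derivation $\delta'$ commuting with $\Theta$ and $\delta$.

Extend $\Theta$ to the semidirect sum of $\mathfrak g$ with $\mathbb C\delta\oplus\mathbb C\delta'$ by fixing the last two generators. By Ado's theorem [10], this Lie algebra has a faithful finite-dimensional representation $\rho_0$. The representation $\rho=\bigoplus_{0\le j<s}\rho_0\Theta^j$ is equivalent to $\rho\Theta$. Hence there is a matrix $B$ with $\rho(\Theta Y)=B\rho(Y)B^{-1}$.

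Set $M(y,z)=e^{\rho V(y,z)}B$. Then $\Gamma$ is the image of (14) under $\rho$. Group the generalized eigenspaces of $\rho(\delta)$ by the real parts of their eigenvalues, in decreasing order. The spaces $\rho(\mathfrak g_-)$, $\rho(\mathfrak g_0)$ and $\rho(\mathfrak g_+)$ become strictly block lower triangular, block diagonal and strictly block upper triangular. So $e^{\rho Y_0}$ is the middle factor of the block LDU decomposition of $\Gamma$. This factor is a rational function of $\Gamma$, regular at $I$.

Finally, let $\mathbf H$ be the Zariski closure of the group generated by $\exp\rho(\mathfrak g_0)$. We use two standard facts [2]:

- A complex linear Lie algebra and its algebraic hull have the same derived algebra.
- A connected commutative linear algebraic group over $\mathbb C$ is isomorphic to some $(\mathbb C^*)^q\times\mathbb C^{q'}$.

By the first, $\chi$ extends to a linear form on the Lie algebra of $\mathbf H/[\mathbf H,\mathbf H]$. By the second, this form equals $d\psi_0+\sum_j\kappa_j\,d\psi_j$, for algebraic homomorphisms $\psi_0:\mathbf H\to\mathbb C$ and $\psi_j:\mathbf H\to\mathbb C^*$. Extend the $\psi_j$ to regular functions on invertible matrices, and compose them with the middle LDU factor. This gives the functions $R_j$ in (10). ∎

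### B. Modeling power of RNN and HMM

Proposition 1 and Theorem 1 apply directly to HMM.

**Corollary 1.** *If the observations of a regular reversible HMM are generated by an RNN of dimension $n$, then they are generated from a cold start by a linear RNN with $r=(n+1)^2$ and matrices of size at most $d(n+1)^2+1$.*

We now show that such a reduction fails when only one direction is available. The condition on $u$ below is the usual one in the observability theory of recurrent networks [1]. The idea of following complex singularities through successive layers is due to Fefferman [7].

**Theorem 3.** *In (1), suppose that $W$ is invertible, that all entries of $u$ and $v$ are nonzero, and that the numbers $|u_i|$ are distinct. Let $X$ be the stationary output. Then no RNN generates the reversal of $X$, and no linear RNN generates $X$.*

*Proof.* *Step 1: a common consequence.* Suppose that either assertion fails. We claim that, on some open box of words $x_{1:k}$, there is a nonzero analytic vector field $V=\sum_j\zeta_j(x_{1:k})\,\partial_{x_j}$ with the following property: in almost every class, $VG$ does not depend on the observations after time $k$.

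If the reversal is generated by an RNN, Proposition 2 and (6) give $VG=0$.

If a linear RNN generates $X$, choose $k$ larger than the dimension of its statistic $T_k$. On a box where $T_k$ has constant rank, take $V$ tangent to its fibers. After any earlier input, the state at the end of the word depends on that word only through $T_k$. By (F), the log-ratio of the conditional densities of two futures is constant along $V$. For a warm start, this is the claim, by (3). For a cold start, we pass to the limit using (A1).

*Step 2: the final state is unchanged along $V$.* Fix such a class, with sequences of at most polynomial growth. Up to terms that do not involve the future,

$$VG=\beta^{-1}\sum_{t\ge k}(x_{t+1}-v\cdot h_t)\;v\cdot Vh_t.$$

Let one observation $x_{t+1}$ tend to infinity. All terms other than term $t$ have a bounded sum, so $v\cdot Vh_t=0$. For $t=k+1$, this says that

$$\sum_iv_i\,(W\,Vh_k)_i\,\operatorname{sech}^2\!\big((Wh_k+c)_i+u_ix\big)=0\qquad\text{for all }x\in\mathbb R.$$

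The functions in this sum have distinct exponential decay rates. Hence $Vh_k=0$.

Write $z_t=Wh_{t-1}+ux_t+c$ and $D_t=\operatorname{diag}(\operatorname{sech}^2z_t)$. Let $J$ be the last index with $\zeta_J\not\equiv0$, and shrink the box so that $\zeta_J$ does not vanish on it. Since $W$ and the $D_t$ are invertible, $Vh_k=0$ implies $Vz_J=0$. This is impossible for $J=1$. For $J\ge2$, it reads

$$\zeta_Ju+WD_{J-1}\,Vz_{J-1}=0.$$

Fix the word $x_{1:k}$, and regard everything as a function of $s=x_0$. The entries of $Vz_{J-1}$ are polynomials in $h_1,\dots,h_{J-2}$, and are constant if $J=2$. Choose $i$ with $(W^{-1}u)_i\ne0$. For some polynomial $P$ with constant coefficients, we obtain

$$\cosh^2z_{J-1,i}(s)=P\big(h_1(s),\dots,h_{J-2}(s)\big)\qquad(s\in\mathbb R). \tag{15}$$

*Step 3: poles.* Let $O_0=\mathbb C$, and let $O_{t+1}$ be $O_t$ with the poles of $h_t$ removed. Each $O_t$ is connected and contains $\mathbb R$, and $h_t$ is meromorphic on it. We claim that if $x_1,x_2,\dots$ are chosen successively outside countable sets, then every nonzero linear combination of the entries of $h_t$ has a pole in $O_t$.

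For $t=0$, the entries are $\tanh(y_l+u_ls)$, with $y_l$ real. Among those that occur in the combination, the one with the largest $|u_l|$ has a pole closer to the real axis than any pole of the others.

Assume the claim at time $t$, and put $y(s)=Wh_t(s)+c$. Each $y_l$ has a pole, so it takes all sufficiently large values on $O_{t+1}$. Hence $h_{t+1,l}=\tanh(y_l+u_lx_{t+1})$ has a pole in $O_{t+1}$.

For $l\ne l'$, the function $y_l/u_l-y_{l'}/u_{l'}$ is nonconstant, by the induction hypothesis and the invertibility of $W$. At a common pole of $h_{t+1,l}$ and $h_{t+1,l'}$, its value lies in a countable set that does not depend on $x_{t+1}$. This restricts $s$, and then $x_{t+1}$, to countable sets. For every other $x_{t+1}$, the entries of $h_{t+1}$ have pairwise disjoint nonempty sets of poles. The claim follows.

Choose such a word in the box. Identity (15) extends to $O_{J-1}$. By the claim, $z_{J-1,i}$ has a pole at some point of $O_{J-2}$. There the left side of (15) has an essential singularity, whereas the right side is meromorphic. This is a contradiction. ∎

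### C. Discussion

Within the scope of (A1) and (A2), the comparison is as follows.

- *Laws with an RNN in both directions.* These are exactly the laws for which a statistic of the form (2) carries all the information that a block has about its context. Familiar cases illustrate the parts of (10). Linear Gaussian models use the exponential factor, finite-state HMM use a single factor with exponent one, and Markov chains use scalar matrices.
- *Regular reversible HMM.* Each either belongs to this family or is generated by no RNN.
- *The networks of Theorem 3.* They lie outside this family. Their laws are not those of any reversible HMM, whatever its state space and emissions. Nor are they those of any finite-state HMM with $C^1$ emission densities, since the reversal of such a model is generated by its own filter.

For the scalar network considered in [14], the conditions of Theorem 3 reduce to $0<|W|<1$ and $uv\ne0$. Replacing the linear activation by tanh thus raises the dimension needed to generate the reversal from a finite value to infinity.

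The initialization constraint, which confines the scalar linear RNN to curves in [14], disappears for the laws of Theorem 1 once the dimension may grow. Warm starts in both directions imply cold starts in both.

## V. CONCLUDING REMARKS

Under analyticity and a qualitative mixing assumption, we have shown that a law with finite-dimensional recurrent models in both time directions has exact linear ones. The two models force a linear recurrence on the scores, and stationarity makes its transfer matrix, together with the ends of the block, a sufficient statistic. Nonlinear cells do produce further laws, as generic tanh networks show. Within this scope, every such law requires infinite dimension when read backward.

These results concern exact generation of continuous observations. They do not bound the cost of the readout, and they do not cover finite alphabets or approximation. The classification of irreversible HMM that admit an RNN in only one direction is not addressed.
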